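# A Two-Fifths Sparsity Threshold for Debiased Inference from Lasso Refits in Approximately Sparse Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased profile $M$-estimation (DPME) replaces the projection step of the debiased Lasso by penalized refits in which the coefficient of interest is held fixed. We determine the statistical cost of this replacement in correctly specified logistic regression. The design is sub-Gaussian and well conditioned, the linear predictor is bounded, and $2n\le p\le n^{O(1)}$. Both the nuisance coefficients and the projection coefficients lie within Euclidean distance $r=(s\log p/n)^{1/2}$ of $s$-sparse vectors, where $s=\lfloor n^a\rfloor$.

We consider every estimator that uses only the response, the covariate of interest, and the covariates selected by some Lasso refit, at any value of the coefficient and any tuning parameter of at least $4(\log p/n)^{1/2}$. For each $\epsilon>0$, with design constants depending on $a$ and $\epsilon$, all such estimators have worst-case error at least $r^{5/3+\epsilon}$. A secant through two refits attains $n^{-1/2}+r^{5/3}$ up to a logarithmic factor. Refits therefore support uniform root-$n$ inference for $a<2/5$ and fail to do so for $a>2/5$, whereas an explicit projection succeeds for all $a<1/2$.

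## 1 Introduction

Inference on one coefficient of a high-dimensional regression usually combines a Lasso fit with an estimated projection of the covariate of interest on the other covariates (Zhang and Zhang, 2014; van de Geer et al., 2014; Belloni et al., 2014; Ning and Liu, 2017). In logistic regression, this gives efficient inference when the regression and the projection both have sparsity $s$ somewhat below $\sqrt n$ (Belloni et al., 2016).

Profiling offers a way around the projection, because the tangent of the profiled parameter curve is the least favorable direction (Severini and Wong, 1992; Murphy and van der Vaart, 2000). Cheng (2013) studied Newton updates built from numerical derivatives of the profile likelihood. Deng et al. (2025) brought this idea to high dimensions with DPME, which only refits the penalized model at a few fixed values of the target. Their theory assumes a convergence rate for the refits. Remark 1 of their revised version observes that a direct error bound needs the rate $n^{-3/8}$ for central differences, and that differences of higher order bring the requirement toward $n^{-1/4}$. Since the Lasso error is $r=(s\log p/n)^{1/2}$, one might expect enough refits to reach sparsity close to $\sqrt n$.

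We show that this is impossible under approximate sparsity. Our assumptions concern only the regression model, and the refits are actual Lasso solutions. First, we prove a lower bound of order $r^{5/3+\epsilon}$ for an analyst who receives all refits, at all tuning parameters above the usual level, and all data on every covariate that any refit selects. This covers DPME, differences of any order, adaptive step sizes, iterated updates and unpenalized fits on the selected covariates. Second, we show that the exponent $5/3$ is attained with two refits. Third, we exhibit the obstruction, which is a set of confounders that stay outside the model on the entire two-parameter family of refits.

Two earlier results are close in spirit. Wüthrich and Zhu (2023) study the finite-sample bias from controls missed by both Lassos in double selection. Zhang et al. (2017) prove prediction lower bounds for coordinate-separable $M$-estimators on ill-conditioned designs. Here the design is well conditioned, a continuum of fits misses the confounders, and the error can exceed that of the debiased Lasso by a power of $n$. To our knowledge, no such separation between profiling and explicit projection was known.

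Section 2 defines the estimators and Section 3 states the bounds. Section 4 gives the construction, and Section 5 discusses its scope. Proofs are in the Supplementary Material.

## 2 Methods

We observe $n$ independent copies of $Z=(Y,T)$, with $n$ even, $Y\in\{0,1\}$ and $T=(D,X)\in\mathbb R\times\mathbb R^p$. The model is
$$
\Pr(Y=1\mid T)=G(T^\top f_0),\qquad f_0=(\theta_0,\beta_0),\qquad G(x)=e^x/(1+e^x),
$$
and the target is $\theta_0$. Let $m(Z,f)=YT^\top f-\log(1+e^{T^\top f})$. Throughout, $s=\lfloor n^a\rfloor$ for a fixed $a\in(0,1)$, $2n\le p\le n^{O(1)}$, and
$$
L=\log n,\qquad \mu=(\log p/n)^{1/2},\qquad r=\sqrt s\,\mu,\qquad \lambda_0=4\mu .
$$
The Euclidean norm is written $\|\cdot\|$.

Fix in advance a bounded number of subsamples, each of size at least $n/2$. They may include the full sample and the training sets for cross-validation or cross-fitting. With $\mathbb P_n$ the empirical measure of one of them, a *refit* is $\widehat f(\theta,\lambda)=(\theta,\widehat\beta)$, where
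$$
\widehat\beta\in\operatorname*{arg\,max}_\beta\ \mathbb P_n m\{Z,(\theta,\beta)\}-\lambda\|\beta\|_1. \tag{1}
$$
Let $\widehat S$ be the set of coordinates that are nonzero in at least one solution of (1), over all these subsamples, all $\theta\in\mathbb R$ and all $\lambda\ge\lambda_0$.

**Definition.** An estimator is *refit-based* if it is a measurable function of $\widehat S$ and $\{(Y_i,D_i,X_{i,\widehat S}):i\le n\}$.

Deleting the columns outside $\widehat S$ changes no refit. The unconstrained Lasso is also a refit, at its own value of $\theta$. Hence, for $\lambda\ge\lambda_0$, all coefficients, profile values and individual losses are available to a refit-based estimator. In particular, DPME and its variance estimator are refit-based.

Our upper bound uses the following member of this class.

**Algorithm 1 (secant debiasing).** The inputs are $\lambda$ and a step size $h$.

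1. On one half of the sample, compute a maximizer $\widehat f=(\widehat\theta,\widehat\beta)$ of $\mathbb P_nm(Z,f)-\lambda\|f\|_1$.
2. On the same half, compute $\widehat v=\{\widehat f(\widehat\theta+h,\lambda)-\widehat f(\widehat\theta-h,\lambda)\}/(2h)$.
3. With $\mathbb P_n'$ the empirical measure of the other half, form
$$
\widehat\theta+\frac{\mathbb P_n'[T^\top\widehat v\,\{Y-G(T^\top\widehat f)\}]}{\mathbb P_n'\{G'(T^\top\widehat f)\,D\,T^\top\widehat v\}}. \tag{2}
$$
4. Exchange the halves and average the two values of (2) to obtain $\widetilde\theta$.

For comparison, the *projection estimator* replaces Step 2 by the nodewise Lasso, which minimizes $\tfrac12\mathbb P_n\{G'(T^\top\widehat f)(T^\top v)^2\}+\lambda\|v\|_1$ subject to $v_1=1$. This is a cross-fitted debiased Lasso.

## 3 Theoretical Properties

### 3.1 Lower Bound

Let $H=P\{G'(T^\top f_0)TT^\top\}$, $\gamma_0=H_{XX}^{-1}H_{XD}$, $v_0=(1,-\gamma_0)$ and $I_0=v_0^\top Hv_0$. Then $v_0$ is the least favorable direction and $Hv_0=(I_0,0,\dots,0)^\top$.

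**Condition 1.** We have $|T^\top f_0|\le K$ almost surely, $\|T^\top\Delta\|_{\psi_2}\le K\|\Delta\|$ for all $\Delta$, and $\lambda_{\min}(H)\ge1/K$.

**Condition 2.** Each of $\beta_0$ and $\gamma_0$ is within Euclidean distance $r$ of a vector with at most $s$ nonzero entries.

Condition 1 excludes heavy tails, extreme probabilities and collinearity. Condition 2 allows an approximation error of the same order as the estimation error, as in Belloni et al. (2014). Write $\mathcal P_n(K)$ for the logistic models that satisfy both.

**Theorem 1.** *For every $a\in(0,1)$ and $\epsilon>0$ there is $K=K(a,\epsilon)$ such that every sequence of refit-based estimators $\check\theta$ satisfies*
$$
\inf_{P\in\mathcal P_n(K)}\Pr\nolimits_P\big(|\check\theta-\theta_0|\le r^{5/3+\epsilon}\big)\longrightarrow0 .
$$

The distributions in the proof have binary $D$, and their approximation errors in Condition 2 are $o(\sqrt{s/n})$. By rescaling $X$, the constant $4$ in $\lambda_0$ can be replaced by any positive constant at the cost of changing $K$.

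### 3.2 Asymptotic Normality

**Theorem 2.** *Fix $K$, and let $\lambda=C_0\mu$ for a sufficiently large constant $C_0=C_0(K)\ge4$. Along every sequence of distributions in $\mathcal P_n(K)$,*
$$
\widetilde\theta-\theta_0=\frac1{nI_0}\sum_{i=1}^nT_i^\top v_0\{Y_i-G(T_i^\top f_0)\}+O_p(b_n)+o_p(n^{-1/2}),
$$
*where*

*(a) $b_n=r^2/h+rh^2\sqrt L$ for Algorithm 1, provided $r=o(h)$ and $h=o(L^{-1/2})$;*

*(b) $b_n=r^2\sqrt L$ for the projection estimator.*

*In both cases the denominator of (2) is $I_0+o_p(1)$.*

Part (b) is a version of known results, included so that the methods are compared on the same model. In part (a), $h=r^{1/3}$ gives $b_n=O(r^{5/3}\sqrt L)$, which matches the exponent in Theorem 1.

Condition 2 restricts the position and tangent of the profiled curve at $\theta_0$, but its higher derivatives can be dense. Our bound for the error of a refit at distance $h$ is therefore $r+h^2$. Dividing by $h$ would give an error of $r/h+h$ for the secant. The proof improves this to about $r/h+h^2$ by using the monotonicity of the subgradient of the penalty.

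**Corollary 1.** *Let $\lambda$ be as in Theorem 2.*

1. *If $a<2/5$, Algorithm 1 with $h=n^{-1/10}$ satisfies $\sqrt{nI_0}(\widetilde\theta-\theta_0)\to_dN(0,1)$ uniformly over $\mathcal P_n(K)$, for every $K$.*
2. *If $a>2/5$, there is $K$ such that every refit-based interval of length $O(n^{-1/2})$ has worst-case coverage over $\mathcal P_n(K)$ tending to zero.*
3. *If $a<1/2$, the projection estimator has the limit in part 1, for every $K$.*

Parts 1 and 3 follow because $b_n=o(n^{-1/2})$. For part 2, choose $\epsilon$ with $\sqrt n\,r^{5/3+\epsilon}\to\infty$ and apply Theorem 1 to the midpoint of the interval.

## 4 Case Study: Confounders That No Refit Selects

### 4.1 A Cancellation That Does Not Depend on the Tuning Parameter

A covariate enters a refit when its gradient reaches $\lambda$. The gradient of a confounder initially grows linearly in $\theta-\theta_0$, so a distant refit would ordinarily select it. We cancel this growth with the shrinkage errors of other covariates, using two facts.

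The first fact is algebraic. Put $\tau=\tanh(\theta/2)$ and $G_j(\theta)=G(j\log3+\theta)-G(j\log3)$ for $j\in\{-1,0,1\}$. Then $G_0=\tau/2$ and $G_{\pm1}=3\tau/(8\pm4\tau)$. With $\phi_1(j)=j^2$, $\phi_2(j)=-2j$ and $\phi_3(j)=10j^2-6$,
$$
\sum_j\phi_l(j)G_j(\theta)=A_l:=\frac{3\tau^l}{4-\tau^2},\qquad l=1,2,3. \tag{3}
$$

The second fact is that clipping, summed over scales, produces $\Lambda(x)=x\log|x|$, and the clipping level affects only an added linear term. This function is familiar from Kalton and Peck (1979) and from commutator estimates in interpolation theory (Jawerth et al., 1986). Fix a smooth nonincreasing function $\omega$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$. Let $\ell_k=(kL)^{-1/2}$.

**Lemma 1.** *Let $\psi$ be odd, nondecreasing, $1$-Lipschitz and bounded by $\lambda$, with $\psi(x)=x$ for $|x|\le\lambda/2$. For each integer $N\ge1$ there is a function $\Psi$ such that*

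*(i) $|\sum_{k\le N}\omega(k/N)\ell_k\psi(\ell_kx)-\Psi(x)|\le2\lambda$ for all $x$;*

*(ii) $\Psi(x)+2\Lambda(x)/L$ is linear on $|x|\le\lambda\sqrt N/4$;*

*(iii) $|\Psi^{(J)}(x)|\le C_JL^{-1}|x|^{1-J}$ for $x\ne0$ and $J\ge2$, where $C_J$ depends only on $J$ and $\omega$.*

A second difference removes the linear term in (ii), and with it the dependence on $\lambda$. Moreover, $A_2\Lambda''(\tau)=A_1$. Thus covariates whose signals are quadratic and cubic in $\tau$ can offset a gradient that is linear in $\tau$.

### 4.2 The Design

Take an integer $M\ge7$ and set $B=r^{-1/(3M-13)}$, which grows polynomially in $n$. Fix $M$ so large that $2M/(3M-13)<2/3+\epsilon/2$ and $B^5=o(\sqrt s)$. Constants in $O(\cdot)$ and $\lesssim$ may depend on $M$, and $n$ is taken large. Put $J=M+2$, $w=1/(4M)$ and $\kappa=B^{-2M}$. For $m=1,\dots,M$, put
$$
\pi_m=B^{-m},\quad h_m=B^{m-M},\quad t_m=B^2h_m,\quad \sigma_m=\pi_mt_m^3,\quad N_m=\lceil(8\sigma_m/\lambda_0)^2\rceil .
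$$
Since $r=B^{13-3M}$, these satisfy
$$
\kappa=\pi_m^2h_m^2,\quad r^{2/3+\epsilon/2}\le\kappa\le r^{2/3},\quad \lambda_0\le\sigma_m\le B^{6-M},\quad \lambda_0\sqrt{N_m}\asymp\sigma_m. \tag{4}
$$
In particular, $N_m=o(n/L)$ and $\sum_{k\le N_m}\ell_k^2\le2$.

Let $d_0,\dots,d_{J-1}$ solve the Vandermonde system $\sum_ld_l(l/J)^i=2\cdot1\{i=2\}$ for $0\le i<J$. Define
$$
\mathcal D_mF(\tau)=h_m^{-2}\sum_ld_lF(\tau-h_ml/J)\quad(m\le M),\qquad \mathcal D_{M+1}=0 .
$$
These operators annihilate affine functions. For $m\le M$, Taylor's theorem gives
$$
|\mathcal D_mF(\tau)-F''(\tau)|\lesssim h_m^M\sup_{[\tau-h_m,\tau]}|F^{(J)}|. \tag{5}
$$
Define at most $2J$ weights $c_{mi}$ and nodes $y_{mi}\in[0,\min(Bh_m,1)]$ by writing out
$$
\sum_ic_{mi}F(\tau-y_{mi})=\frac{\kappa L}{2\pi_m}(\mathcal D_m-\mathcal D_{m+1})F(\tau). \tag{6}
$$
Then $\sum_ic_{mi}=\sum_ic_{mi}y_{mi}=0$ and $|c_{mi}|\lesssim L\pi_m$. Let $\rho_m$ be the vector with entries $\rho_{m,ik}=c_{mi}\omega(k/N_m)\ell_k$ for $k\le N_m$. It satisfies $\|\rho_m\|\lesssim L\pi_m=o(1)$.

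*Visible covariates.* Block $m$ consists of a scalar $V_m$ and a vector $W_m=(W_{m,ik})$. Each observation falls in one of the cells below, and block $m$ vanishes outside the cells labeled $m$. Signs are independent and uniform on $\{-1,1\}$.

| Cell | Probability | $D$ | $V_m$ | $W_{m,ik}$ |
|---|---|---|---|---|
| signal $(m,j)$, $j\in\{-1,0,1\}$ | $\pi_m$ | 1 | $j$ | $\ell_k\{\phi_3(j)-y_{mi}\phi_2(j)\}$ |
| link $m$ | $6\kappa w$ | 1 | 0 | $\rho_{m,ik}$ |
| noise $m$ | $w$ | 0 | 0 | signs |
| anchor $m$ | $w$ | 0 | 1 | 0 |
| hidden | $1/4$ | 0 | 0 | 0 |
| treated | the remaining $1/4-o(1)$ | 1 | 0 | 0 |

Write $\rho^\top W=\sum_m\rho_m^\top W_m$, which vanishes on every signal cell. Put $\eta^\circ=(\log3)\sum_mV_m$ and $\langle F_1,F_2\rangle=P\{G'(\eta^\circ)F_1F_2\}$.

*Hidden covariates.* Let $\chi=\pi_Mj^2$ on the signal cell $(M,j)$, and $\chi=0$ elsewhere. Then $\langle D,\chi\rangle=3\kappa/8$, so $\kappa_1=\langle D,\chi\rangle/\langle D,D\rangle\asymp\kappa$.

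Let $p'\ge n$ be the number of coordinates of $X$ left after removing the visible ones and $s$ others. Let $\nu,\nu'\in\mathbb R$, $\zeta\in\mathbb R^s$ and $\zeta'\in\mathbb R^{p'}$ consist of signs on the hidden cell and vanish elsewhere. With $\Pi$ the projection that centers a vector, set
$$
u=\nu+\chi+\rho^\top W,\qquad u'=\nu'+\chi-\kappa_1D,
$$
$$
U=\frac{u}{\sqrt s}\mathbf 1+\Pi\zeta,\qquad U'=\frac{u'}{\sqrt{p'}}\mathbf 1+\Pi\zeta',\qquad X=(V,W,U,U').
$$

*Response.* For $0\le\delta\le r/L$, let $P_\delta$ be the law under which $Y=1$ with probability $G\{\eta^\circ+\delta(\nu-\nu')\}$. Because
$$
\nu-\nu'=\mathbf 1^\top U/\sqrt s-\mathbf 1^\top U'/\sqrt{p'}-\rho^\top W-\kappa_1D, \tag{7}
$$
this is a correctly specified logistic model with $\theta_0=-\kappa_1\delta$.

**Lemma 2.** *For some $K=K(M)$ and all large $n$, every $P_\delta$ belongs to $\mathcal P_n(K)$. The law of $(Y,D,V,W)$ does not depend on $\delta$.*

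**Proposition 1.** *With $P_\delta$-probability tending to one, uniformly in $\delta$, every solution of (1) vanishes on $U$ and $U'$, simultaneously for all $\theta\in\mathbb R$ and all $\lambda\ge\lambda_0$.*

The target therefore ranges over an interval of length about $r\kappa/L$, while the data seen by the refits carry asymptotically no information about its position.

## 5 Discussion

Under Conditions 1 and 2, replacing the projection by Lasso refits lowers the sparsity threshold from $n^{1/2}$ to $n^{2/5}$. Two refits reach this threshold, and further refits cannot raise it. To go beyond it, a procedure must use covariates that no refit selects, as the nodewise Lasso can.

The lower bound is a worst-case statement about an adversarial design. It uses the small dense components allowed by Condition 2, and we do not claim it for exactly sparse $\beta_0$. It concerns the unweighted $\ell_1$ penalty, without an unpenalized intercept, and tuning parameters of order at least $\mu$. The constant $K$ grows as $\epsilon$ decreases, and the boundary case $a=2/5$ is not decided.

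# Supplementary Material

## A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Define $\Psi(x)=\int_0^\infty\omega(k/N)\ell_k\psi(\ell_kx)\,dk$. By oddness, take $x>0$. The integrand is nonnegative and nonincreasing in $k$. The sum and the integral therefore differ by at most $\lambda\int_0^1\ell_k\,dk\le2\lambda$, which is (i).

Substituting $e^y=\ell_kx$ gives $\Psi(x)=2x\Gamma(\log x)/L$, where
$$
\Gamma(z)=\int\Omega(z-y)\,e^{-y}\psi(e^y)\,dy,\qquad \Omega(y)=\omega\{e^{2y}/(NL)\}.
$$
Since $0\le e^{-y}\psi(e^y)\le1$, we have $|\Gamma^{(i)}|\le\int|\Omega^{(i)}|$ for $i\ge1$, and this bound does not depend on $N$ or $L$. For $J\ge2$, the $J$th derivative of $x\Gamma(\log x)$ is $x^{1-J}$ times a fixed linear combination of $\Gamma',\dots,\Gamma^{(J)}$. This proves (iii).

If $x\le\lambda\sqrt N/4$, then $\Omega'(\log x-y)\ne0$ only where $e^y\le2x/\sqrt{NL}\le\lambda/2$. There $e^{-y}\psi(e^y)=1$, so $\Gamma'(\log x)=\int\Omega'=-1$. This proves (ii). ∎

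**Proof of Lemma 2.** The parameter $\delta$ acts only on the hidden cell. There $(D,V,W)=0$, and $G\{\delta(\nu-\nu')\}$ has mean $1/2$ by symmetry. This proves the second assertion.

For Condition 1, a linear map within $o(1)$ of an isometry takes $T$ to
$$
(D,V,W,\nu+\chi,\nu'+\chi,\Pi\zeta,\Pi\zeta'),
$$
where the last two components range over centered vectors. On each cell, this vector is either deterministic with bounded norm or a projection of a vector of signs. It is therefore sub-Gaussian with bounded constant. The treated, anchor, noise and hidden cells each contribute at least $w$ times the identity to its second moment matrix, on complementary blocks. Finally, $|T^\top f_0|\le\log3$. Thus Condition 1 holds.

By (7), $\beta_0$ is within $O(\delta)$ of an $M$-sparse vector. For $\gamma_0$, put $\bar q=D-6\kappa u=T^\top\bar v$, where $\bar v=(1,-\bar\gamma)$ and $\bar\gamma$ is supported on the $s$ coordinates of $U$. Differentiating (3) at $\theta=0$ gives $\sum_jG'(j\log3)\phi_l(j)=0$ for $l=2,3$. Summing over the cells, we obtain
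$$
\begin{aligned}
&\langle D,V_m\rangle=0, &&\langle u,V_m\rangle=0,\\
&\langle D,W_m\rangle=6\kappa w\rho_m/4, &&\langle u,W_m\rangle=w\rho_m/4+O(\kappa),\\
&\langle D,\nu+\chi\rangle=3\kappa/8, &&\langle u,\nu+\chi\rangle=1/16+O(\kappa),\\
&\langle D,u'\rangle=0, &&\langle u,u'\rangle=O(\kappa),
\end{aligned}
$$
with vector errors measured in Euclidean norm. Also, $\bar q$ is orthogonal to $\zeta$ and $\zeta'$. Hence $\|\langle\bar q,X\rangle\|=O(\kappa^2)$.

Replacing $\eta^\circ$ by $T^\top f_0$ changes the weighted second moment matrix by $O(\delta)$ in operator norm. It follows that
$$
\|\gamma_0-\bar\gamma\|=\|H_{XX}^{-1}(H\bar v)_X\|=O(\kappa^2+\delta)=o(\sqrt{s/n}).
$$
Thus Condition 2 holds. ∎

## B. Proof of Proposition 1

It suffices to treat one subsample, with empirical measure $\mathbb P_n$. Let $[y]_\lambda$ denote coordinatewise clipping to $[-\lambda,\lambda]$. With $1_m$ the indicator of noise cell $m$, define
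$$
e_m=\mathbb P_n\{1_mW_m(1/2-Y)\},\qquad Q_m(b)=\mathbb P_n[1_mW_m\{G(W_m^\top b)-1/2\}].
$$

**Step 1: four events.** The following hold with probability tending to one, uniformly in $\delta$.

(E1) For every cell $\mathcal C$, both $|(\mathbb P_n-P)1_{\mathcal C}|$ and $|\mathbb P_n1_{\mathcal C}\{Y-G(\eta^\circ)\}|$ are at most $\lambda_0$. In addition, $|\mathbb P_n\nu(Y-1/2)|\le\delta+\lambda_0$ and $\mathbb P_n|u|\le L$.

(E2) All coordinates of $e_m$, $\mathbb P_n\Pi\zeta(Y-1/2)$ and $\mathbb P_n\Pi\zeta'(Y-1/2)$ are at most $\lambda_0/2$ in absolute value.

(E3) For all $\|b\|\le1$, $\ \|Q_m(b)-wb/4\|\lesssim\sigma_m\|b\|+\|b\|^2+1/n$.

(E4) There are functions $\psi_{m,\lambda}$ satisfying the assumptions of Lemma 1 such that, for all $i$, all $|x|\le1$ and all $\lambda\in[\lambda_0,1]$,
$$
\Big|\sum_k\omega(k/N_m)\ell_k\big\{[\ell_kx+e_{m,ik}]_\lambda-\psi_{m,\lambda}(\ell_kx)\big\}\Big|\le L\lambda_0 .
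$$

Event (E1) follows from the inequalities of Hoeffding and Markov. Given the cells and responses, each coordinate in (E2) is a sum of independent signs whose squared coefficients total at most $1/(2n)$. It exceeds $\lambda_0/2$ in absolute value with probability at most $2p^{-4}$.

For (E3), Taylor expansion gives $\|EQ_m(b)-wb/4\|\lesssim\|b\|^2$. For a unit vector $c$, the summands of $c^\top Q_m(b)$ have sub-exponential norm $O(\|b\|)$. Apply Bernstein's inequality on an $n^{-2}$-net of pairs $(b,c)$, whose logarithmic size is $O(N_mL)=o(n)$. The deviation is $O\{\|b\|(N_mL/n)^{1/2}\}=O(\sigma_m\|b\|)$, and passing from the net to all pairs costs $O(1/n)$.

For (E4), condition on the cells and on $\|e_m\|_\infty\le\lambda_0/2$. The coordinates of $e_m$ are then independent, identically distributed and symmetric. Let $\psi_{m,\lambda}(x)$ be the conditional mean of $[x+e_{m,ik}]_\lambda$; it has the properties required in Lemma 1. The $k$th summand has range at most $\ell_k\lambda_0$. By Hoeffding's inequality, the sum exceeds $L\lambda_0/2$ in absolute value with probability at most $2e^{-L^2/4}$. The sum is $O(\sqrt n)$-Lipschitz in $(x,\lambda)$, so a grid of mesh $n^{-2}$ gives (E4).

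The rest of the proof is deterministic on these events. All bounds are uniform in $\theta$ and $\lambda$.

**Step 2: reduction to one gradient.** We use a primal–dual witness argument (Wainwright, 2009). Solve (1) using only $V$ and $W$, and let $R$ be the fitted probability minus $Y$.

On the hidden cell, $R=1/2-Y$. By (E2) and $|u'|\le3$, the gradient of the loss in each coordinate of $U'$ has absolute value at most $\lambda_0/2+3/\sqrt n<\lambda$. For a coordinate of $U$, the bound is $\lambda_0/2+|\mathbb P_nuR|/\sqrt s$. It suffices to prove
$$
\mathbb P_nuR=o(\sqrt s\lambda). \tag{8}
$$
Indeed, the restricted solution then solves (1), with all hidden gradients strictly below $\lambda$. By strict concavity, all solutions have the same fitted values and hence the same gradient. They must all vanish on $U$ and $U'$.

If $\lambda>s^{-1/4}$, then (8) follows from $\mathbb P_n|u|\le L$. Assume from now on that $\lambda\le s^{-1/4}=o(1)$. Since $r\le\sqrt s\lambda$, (E1) gives $\mathbb P_n\nu R=o(\sqrt s\lambda)$. It remains to treat $\mathbb P_n(\chi+\rho^\top W)R$.

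**Step 3: the gradient within a block.** For fixed $\theta$, the restricted problem separates over the blocks. Fix $m$, and drop this index from $\pi,\rho,e,Q,N,c_i,y_i$. Let $\log3+\alpha$ and $b$ be the fitted coefficients of $V_m$ and $W_m$. Put
$$
b_*=\min(\|b\|,1),\qquad t=\max(|\tau|,t_m),\qquad \sigma=\pi t^3 .
$$
Then $\sigma_m\le\sigma\le B^6\pi$, and $\sigma\le\max(\pi,\sigma_m)=o(1)$.

Let $R_j$ be the empirical mean of $R$ times the indicator of signal cell $(m,j)$. Since $\|W_m\|$ is bounded on that cell, (E1) gives
$$
R_j=\pi\{G(j\log3+\theta+j\alpha)-G(j\log3)\}+O(\pi b_*+\lambda_0). \tag{9}
$$
The optimality condition for $V_m$ implies
$$
w\{G(\log3+\alpha)-3/4\}+\sum_jjR_j=O(\lambda).
$$
As $R_j=o(1)$, this forces $\alpha=o(1)$, so the first term has magnitude of order $|\alpha|$. By (3), $\sum_jjG_j(\theta)=-A_2/2$. Therefore
$$
|\alpha|\lesssim\lambda+\pi\tau^2+\pi b_*. \tag{10}
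$$

The presence of $\alpha$ in (9) changes $\sum_j\phi_2(j)R_j$ by $O(\pi|\alpha|)$. It changes $\sum_j\phi_3(j)R_j$ by
$$
4\pi\int_0^\alpha\{G'(\log3+y+\theta)-G'(\log3+y-\theta)\}\,dy=O(\pi|\alpha\tau|).
$$
Both $|\tau|$ and $y_i$ are at most $\min(t,1)$. Hence (3), (9) and (10) yield
$$
\sum_j\{\phi_3(j)-y_i\phi_2(j)\}R_j=x_i+O(\pi\sigma+\pi b_*+\lambda),\qquad x_i:=\pi A_2(\tau-y_i).
$$

Let $g=\mathbb P_nW_mR$, and let $\mathbf x$ have entries $\ell_kx_i$. The link cell contributes to $g$ a vector of norm $O(\kappa|\tau|+\kappa b_*+\lambda_0)$. By (4), $\kappa|\tau|\le\pi\sigma$. Thus
$$
g=\mathbf x+e+Q(b)+O(\pi\sigma+\pi b_*+\lambda) \tag{11}
$$
in Euclidean norm. Moreover, $\|\mathbf x\|+\|e\|\lesssim\sigma$ by (4) and (E2).

Optimality gives $b^\top g\le0$. For $b\ne0$ and $\bar b=b/\|b\|$, it follows that
$$
\bar b^\top Q(b)\lesssim\sigma+\pi b_*+\lambda=o(1).
$$
The function $z\mapsto\bar b^\top Q(z\bar b)$ is nondecreasing. By (E3), it is at least $wz/8-O(1/n)$ for $z$ between zero and a small constant. Consequently $\|b\|\lesssim\sigma+\lambda$. Inserting (E3) in (11) now gives
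$$
g-wb/4=\mathbf x+e+\mathcal E,\qquad\|\mathcal E\|\lesssim\pi\sigma+\sigma^2+\lambda\lesssim B^6\pi\sigma+\lambda. \tag{12}
$$

**Step 4: removing the error term.** The optimality conditions for $b$ imply $g=[g-wb/4]_\lambda=[\mathbf x+e+\mathcal E]_\lambda$. We claim that
$$
\|g-[\mathbf x+e]_\lambda\|\lesssim B^6\pi\sigma_m\sqrt L\,\lambda/\lambda_0+\lambda. \tag{13}
$$
If $|\tau|\le t_m$, then $\sigma=\sigma_m$, and (13) follows from (12) because clipping is $1$-Lipschitz.

If $|\tau|>t_m$, then $|\ell_kx_i|\gtrsim\sigma/\sqrt{NL}$ for all $i$ and $k$. For scalars with $|e|\le\lambda/2$,
$$
\big|[x+e+y]_\lambda-[x+e]_\lambda\big|\le|y|\min(1,5\lambda/|x|).
$$
To see this, note that for $|x|>5\lambda$ the left side vanishes unless $|y|>|x|/2$, and it never exceeds $2\lambda$. Applying the inequality coordinatewise, with (12) and $\sqrt N\lesssim\sigma_m/\lambda_0$, proves (13).

Now $\|\rho\|\lesssim L\pi$ and $B^6\pi^2\sigma_m=B^{12-3M}=r/B$. Hence (13) gives
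$$
|\rho^\top g-\rho^\top[\mathbf x+e]_\lambda|\lesssim L^{3/2}B^{-1}\sqrt s\lambda+\lambda=o(\sqrt s\lambda).
$$
Let $\Psi$ be the function that Lemma 1 associates with $\psi_{m,\lambda}$ and $N$. We have $|x_i|\le2\pi\le1$ and $\sum_i|c_i|\lesssim L\pi$. Thus (E4) and Lemma 1(i) yield
$$
\rho^\top g=\sum_ic_i\Psi(x_i)+o(\sqrt s\lambda). \tag{14}
$$

**Step 5: cancellation.** We next show that
$$
\sum_ic_i\Psi(x_i)=-\kappa A_2(\mathcal D_m-\mathcal D_{m+1})\Lambda(\tau)+o(r). \tag{15}
$$
The left side is (6) applied to $F(y)=\Psi(\pi A_2y)$.

If $|\tau|\le t_m$, then $|x_i|\le2\sigma_m\le\lambda\sqrt N/4$. By Lemma 1(ii), $F$ equals $-2\pi A_2\Lambda/L$ plus a linear function at all the points $\tau-y_i$. So (15) holds with no remainder.

If $|\tau|>t_m$, then $m<M$ and $h_{m+1}\le|\tau|/B$. Apply (5) to both $\mathcal D_m$ and $\mathcal D_{m+1}$, using Lemma 1(iii) and $|\Lambda^{(J)}(y)|\lesssim|y|^{1-J}$. The left side of (15) and the main term on its right are each
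$$
O\{\kappa|\tau|(h_{m+1}/|\tau|)^M\}=O(B^{-3M})=o(r).
$$
This proves (15).

Summing (14) and (15) over $m$, the differences telescope:
$$
\mathbb P_n(\rho^\top W)R=-\kappa A_2\mathcal D_1\Lambda(\tau)+o(\sqrt s\lambda).
$$
We have $|\tau^2\mathcal D_1\Lambda(\tau)-\tau|\lesssim h_1$. For $|\tau|\ge2h_1$, this follows from (5). For smaller $|\tau|$, replace $\Lambda(y)$ by $h_1\Lambda(y/h_1)$, which differs from it by a linear function and is $O(h_1)$ at the nodes. Since $\kappa h_1=B^{1-3M}=o(r)$,
$$
\mathbb P_n(\rho^\top W)R=-\kappa A_1+o(\sqrt s\lambda).
$$

Finally, apply (3), (9), (10) and the bound on $\|b\|$ in block $M$. There $\pi_M^2=\kappa$ and $\sigma=B^{6-M}$, so
$$
\mathbb P_n\chi R=\pi_M\sum_jj^2R_j=\kappa A_1+O(\kappa B^{6-M}+\lambda)=\kappa A_1+o(\sqrt s\lambda).
$$
Adding the last two displays proves (8). ∎

## C. Proof of Theorem 1

Let $\check\theta^\circ$ be the estimator evaluated with $\widehat S$ computed from the columns $V$ and $W$ alone. By Proposition 1, $\check\theta=\check\theta^\circ$ with probability tending to one, uniformly in $\delta$. By Lemma 2, the law of $\check\theta^\circ$ is the same under every $P_\delta$.

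Fix an integer $k$, and take $\delta_l=lr/(kL)$ for $l=1,\dots,k$. The corresponding targets are separated by $\kappa_1r/(kL)$. By (4), this exceeds $2r^{5/3+\epsilon}$ for large $n$. The $k$ events
$$
\{|\check\theta^\circ+\kappa_1\delta_l|\le r^{5/3+\epsilon}\}
$$
are then disjoint, so one of them has probability at most $1/k$. The infimum in Theorem 1 is therefore at most $1/k+o(1)$, and $k$ is arbitrary. ∎

## D. Proof of Theorem 2

Constants now depend on $K$ and $C_0$, and inequalities hold with probability tending to one. Let $\mathbb P_n$ and $\|\cdot\|_n$ be the empirical measure and $L_2$ norm of the training half. Put $\eta_0=T^\top f_0$ and $q=T^\top v_0$.

Let $\bar f=(\theta_0,\bar\beta)$ and $\bar v=(1,-\bar\gamma)$ be the sparse approximations in Condition 2. Let $S$ be the union of their supports, so $|S|\le2s+1$. Steps 1 and 2 adapt standard Lasso arguments (Bickel et al., 2009).

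**Preliminaries.** For large $C_0$, Bernstein's inequality gives
$$
\|\mathbb P_nT\{Y-G(\eta_0)\}\|_\infty\le\lambda/4,\qquad\|\mathbb P_nXG'(\eta_0)q\|_\infty\le\lambda/4. \tag{16}
$$
By Markov's inequality and sub-Gaussianity,
$$
\|T^\top(\bar f-f_0)\|_n+\|T^\top(\bar v-v_0)\|_n=O_p(r),\quad \mathbb P_nq^6=O_p(1),\quad \max_i|q_i|=O_p(\sqrt L).
$$
Uniformly in $\Delta$,
$$
\|T^\top\Delta\|_n\le C\|\Delta\|+O_p(\mu)\|\Delta\|_1,\qquad \mathbb P_n|T^\top\Delta|\ge c\|\Delta\|-O_p(\mu)\|\Delta\|_1. \tag{17}
$$

The first bound in (17) uses Theorem 1.1 of Liaw et al. (2016). That theorem states that, if $A$ has $n$ independent isotropic rows of sub-Gaussian norm at most $K'$, then
$$
E\sup_{x\in\mathcal T}\big|\|Ax\|-\sqrt n\|x\|\big|\le CK'^2\,E\sup_{x\in\mathcal T}|g^\top x|
$$
for bounded $\mathcal T$ and standard Gaussian $g$. We apply it to the whitened design and the corresponding image of the unit $\ell_1$ ball. The second bound follows from symmetrization and contraction over the unit $\ell_1$ ball. Here $P|T^\top\Delta|\ge c\|\Delta\|$ by Hölder's inequality and the second and fourth moment bounds.

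We use the following consequence. Suppose that $\mu\|\Delta\|_1=o_p(1)\|\Delta\|$, and that the random vectors $\eta_1,\eta_2$ have $\|\cdot\|_n$ norms bounded by a constant. Let $\bar w_i$ be the average of $G'$ between $\eta_{1i}$ and $\eta_{2i}$. Then
$$
\mathbb P_n\bar w(T^\top\Delta)^2\gtrsim\|\Delta\|^2. \tag{18}
$$
Indeed, the fraction of observations with $\max(|\eta_{1i}|,|\eta_{2i}|)>C_1$ is $O(C_1^{-2})$. For large $C_1$, the Cauchy–Schwarz inequality and (17) show that they contribute at most $c\|\Delta\|/4$ to $\mathbb P_n|T^\top\Delta|$. On the other observations, $\bar w_i\ge G'(C_1)$.

**Step 1: error of a refit.** Put $\bar r=r+h^2$. For a possibly random $t$ with $|t|\le2h$, let
$$
\Delta=\widehat f(\theta_0+t,\lambda)-\bar f-t\bar v,\qquad \Delta'=\Delta/\max(1,\|\Delta\|),\qquad\bar\eta=T^\top(\bar f+t\bar v).
$$
The first coordinate of $\Delta$ is zero. Convexity of the penalized loss along the segment to the minimizer gives
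$$
\mathbb P_nT^\top\Delta'\{G(\bar\eta+T^\top\Delta')-Y\}\le\lambda(\|\Delta'_S\|_1-\|\Delta'_{S^c}\|_1).
$$
By Taylor expansion, $\|G(\bar\eta)-G(\eta_0)-tG'(\eta_0)q\|_n=O_p(\bar r)$. Let $\bar w$ be the average of $G'$ between $\bar\eta$ and $\bar\eta+T^\top\Delta'$. Then (16) and (17) give
$$
\mathbb P_n\bar w(T^\top\Delta')^2+\tfrac\lambda2\|\Delta'\|_1\le O_p(\bar r)\|\Delta'\|. \tag{19}
$$
Thus (18) applies, and $\|\Delta'\|=O_p(\bar r)=o_p(1)$. It follows that $\Delta'=\Delta$ and $\|\Delta\|+\|T^\top\Delta\|_n=O_p(\bar r)$.

The same argument with $t=0$ applies to the unconstrained Lasso. The first coordinate of $\Delta$ need not vanish there, because the term in $t$ is absent. It gives $\|\widehat f-f_0\|+\|T^\top(\widehat f-f_0)\|_n=O_p(r)$.

**Step 2: size of its support.** Let $z$ be the sign vector of the refitted $\widehat\beta$, with $k$ nonzero entries, and let $\widehat\eta$ be the fitted predictor. The optimality conditions, Step 1, (16) and (17) give
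$$
\lambda k=\mathbb P_nz^\top X\{Y-G(\widehat\eta)\}\le\{1/4+o_p(1)\}\lambda k+O_p(\bar r)\sqrt k .
$$
Hence $\mu\sqrt k=O_p(\bar r)$.

**Step 3: error of the secant.** Since $\widehat\theta-\theta_0=O_p(r)=o_p(h)$, Steps 1 and 2 apply to both refits. Their predictors are $\eta_\pm=\eta_0\pm hq+d_\pm$, with $\|d_\pm\|_n=O_p(\bar r)$.

Put $\Delta=\widehat v-\bar v$. Its first coordinate is zero, and Step 2 gives $\mu\|\Delta\|_1=O_p(\bar r)\|\Delta\|$. Let $\bar w$ be the average of $G'$ between $\eta_-$ and $\eta_+$. Subtracting the two optimality conditions gives
$$
\mathbb P_n\bar wXT^\top\widehat v=-\lambda(z_+-z_-)/(2h),
$$
where $z_\pm$ are subgradients of the $\ell_1$ norm at the two refits. For $j\notin S$, we have $\Delta_j=\widehat v_j$, and monotonicity gives $\Delta_j(z_{+,j}-z_{-,j})\ge0$. Therefore
$$
\mathbb P_n\bar w(T^\top\Delta)(T^\top\widehat v)\le\lambda\|\Delta_S\|_1/h\lesssim(r/h)\|\Delta\|. \tag{20}
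$$

In the average $\bar w$, the term linear in $hq$ cancels. Thus $|\bar w-G'(\eta_0)|\lesssim h^2q^2+|d_+|+|d_-|$, which implies $\|\bar wT^\top\bar v-G'(\eta_0)q\|_n=O_p(\bar r\sqrt L)$. By (16) and (17),
$$
|\mathbb P_n\bar w(T^\top\Delta)(T^\top\bar v)|\le O_p(\bar r\sqrt L)\|\Delta\| .
$$
Combining this with (20) and (18), and using $h=o(L^{-1/2})$, we obtain
$$
\|\widehat v-v_0\|=O_p(r/h+h^2\sqrt L)=o_p(1).
$$

For the nodewise Lasso, take $\bar w=G'(T^\top\widehat f)$. Then $\|\bar wT^\top\bar v-G'(\eta_0)q\|_n=O_p(r\sqrt L)$. The optimality conditions, (16) and (17) give (19) for $\Delta'=\widehat v-\bar v$, with $r\sqrt L$ in place of $\bar r$. By (18), $\|\widehat v-v_0\|=O_p(r\sqrt L)$.

**Step 4: the update.** Condition on the training half. The numerator of (2) has mean
$$
-\widehat v^\top H(\widehat f-f_0)+O_p(r^2)=-I_0(\widehat\theta-\theta_0)+O_p(r\|\widehat v-v_0\|+r^2).
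$$
Its summand differs from $q\{Y-G(\eta_0)\}$ by $o_p(1)$ in $L_2(P)$. The denominator is $I_0+O_p(\|\widehat v-v_0\|+r)$, and $I_0\ge1/K$. By Chebyshev's inequality, (2) therefore equals
$$
\theta_0+I_0^{-1}\mathbb P_n'q\{Y-G(\eta_0)\}+O_p(r\|\widehat v-v_0\|+r^2)+o_p(n^{-1/2}).
$$
Substituting the bounds of Step 3 and averaging over the two halves completes the proof. ∎
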